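# The numerical radius of a Gaussian matrix takes √n matrix-vector products, up to logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting-plane methods for the numerical radius become slow when the field of values is nearly a disk centered at the origin, as it is for large random matrices. We determine how much of this cost is unavoidable for $n\times n$ matrices with independent complex Gaussian entries. We consider randomized algorithms that access $A$ only through products with $A$ and $A^*$, work in exact arithmetic, and must reach a small relative error $\varepsilon$ with probability $2/3$ on every input. Up to powers of $\log(n/\varepsilon)$, the optimal expected number of products on Gaussian input is $\min\{\varepsilon^{-3/4},\sqrt n\}$. The standard bound for cutting planes with Lanczos is $\varepsilon^{-1}$. Our upper bound is attained by a new subspace method that treats all supporting lines at once and certifies its answer. The lower bound applies to every algorithm of the above kind.

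**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm and $\|\cdot\|_F$ the Frobenius norm. $T_j$ and $U_j$ are the Chebyshev polynomials of the first and second kind. The constants $C,c>0$ and those in $O(\cdot)$ are absolute. We put $\ell:=\log(n/\varepsilon)$, and $\tilde O(\cdot)$ hides a fixed power of $\ell$.

## 1 Introduction

The transient growth of the system $x_{k+1}=Ax_k$, with $A\in\mathbb C^{n\times n}$, can be bounded using the *field of values* and the *numerical radius*,

$$W(A):=\{x^*Ax:\|x\|=1\},\qquad r(A):=\max\{|z|:z\in W(A)\},$$

since $\|A^k\|\le 2r(A)^k$ for all $k$.

Two approaches dominate the computation of $r(A)$ with a global guarantee. In 2005, Mengi and Overton [MO05] turned a certificate of He and Watson [HW97] into a level-set method, which solves dense eigenvalue problems of order $2n$. In 2009, Uhlig [Uhl09], building on Johnson [Joh78], enclosed $W(A)$ in a polygon refined by cuts. A cut only needs the largest eigenvalue of a Hermitian matrix, so this approach extends to large problems.

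Mitchell [Mit20] then showed that cutting is fast when the boundary of $W(A)$ bends well away from the circle of radius $r(A)$. He also showed that a centered disk needs on the order of $\varepsilon^{-1/2}$ cuts, and his hybrid algorithm switches to level sets in that case. When $A$ is available only through matrix-vector products, there is nothing to switch to. Each cut then costs $O(\varepsilon^{-1/2}\log n)$ Lanczos steps [KW92], for a total of $O(\varepsilon^{-1}\log n)$ products. Subspace methods [KMMM18] share work among cuts and converge quickly near a maximizer, but a subspace by itself only gives a lower bound on $r(A)$. One-sided Krylov approximations to $W(A)$ are analyzed in [CU24].

Near-disks are common. The complex Gaussian matrices used as test problems in [Mit20] have fields of values that converge to a disk [CGLZ14], with deviations of order $n^{-2/3}$ up to logarithms. At that accuracy, the count above is already about $n^{2/3}$ products.

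We show that the true cost on these matrices is

$$\min\{\varepsilon^{-3/4},\sqrt n\} \tag{1}$$

up to powers of $\ell$, among algorithms that are correct on every input. In particular, for $\varepsilon=n^{-10}$, about $\sqrt n$ products are necessary and sufficient. Theorem 4.4 gives the upper bound. Theorem 5.5 gives the lower bound, for $n$ large and $\varepsilon$ below an absolute constant. The bound $\tilde O(\varepsilon^{-3/4})$ also holds for a class of structured Gaussian matrices whose norm is sufficiently concentrated, and the same algorithm uses $\tilde O(\varepsilon^{-1})$ products on any nonzero matrix. We count only products, and we do not analyze the remaining arithmetic or rounding errors.

Both halves of (1) come from a diffusion. The $k$th Lanczos polynomial, applied to the starting vector, is a trigonometric polynomial of degree $k$ in the angle of the cut. For Gaussian matrices its Fourier coefficients spread like a random walk, so only about $\sqrt k$ of them matter. All angles together therefore cost $k^{3/2}$ products instead of $k^2$. This use of Chebyshev polynomials and random walks is reminiscent of Carne's bound [Car85].

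For the lower bound, we hide a rank-one perturbation in the matrix, following Simchowitz, El Alaoui, and Recht [SEAR18], who treated Hermitian eigenvalue problems. Reductions to block Krylov methods [CDL+24, DEM26] bound the polynomial degree that an algorithm needs. They cannot give (1), because our algorithm only uses degree $\tilde O(\min\{\varepsilon^{-1/2},n^{1/3}\})$. Instead we prove that one sequence of queries cannot serve many angles well. The potential function for this is a matrix analogue of the "spread" used by Paterson, Peres, Thorup, Winkler, and Zwick [PPT+09] to bound the overhang of a stack of blocks.

Preliminaries are collected in §2. We present the algorithm in §3 and analyze its cost in §4. The lower bound is proved in §5, and we conclude in §6.

## 2 The field of values, the cost model, and Gaussian matrices

Let

$$H(\theta):=\tfrac12\big(e^{i\theta}A+e^{-i\theta}A^*\big)=\cos\theta\,H(0)+\sin\theta\,H(\tfrac\pi2).$$

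Then $r(A)=\max_\theta\lambda_{\max}(H(\theta))=\max_\theta\|H(\theta)\|$. We will use two elementary consequences:

(A1) $\|H(\theta)-H(\theta')\|\le r(A)|\theta-\theta'|$.

(A2) If $\Theta$ is a grid on the circle with spacing at most $\alpha\le1$, then $r(A)\le\sec(\alpha)\max_{\theta\in\Theta}\|H(\theta)\|$.

**Definition 2.1.** A *product* is an evaluation of $Av$ or $A^*v$, for a vector $v$ that may depend measurably on earlier products and on a random seed. An algorithm is *$\varepsilon$-reliable* if, for every $A\in\mathbb C^{n\times n}$, it returns with probability at least $2/3$ a number within $\varepsilon r(A)$ of $r(A)$.

Throughout, $n\ge3$ and $0<\varepsilon\le\frac12$.

**Definition 2.2.** A random matrix $A$ is *balanced Gaussian* if $H(0)$ and $H(\frac\pi2)$ are independent copies of one centered Gaussian Hermitian matrix. In that case we put $\sigma^2:=\max_{\|x\|=1}\mathbb E(x^*H(0)x)^2$. It is *standard Gaussian* if its entries are independent circular complex normal variables with $\mathbb E|a_{ij}|^2=2/n$.

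Independent circular complex normal entries with any symmetric pattern of variances give a balanced Gaussian matrix, so banded and sparse examples are included. The factor $2/n$ is only a normalization. It makes each $H(\theta)$ a GUE matrix with limiting spectrum $[-2,2]$. For such a GUE matrix $H$, the following facts are known:

(B1) $\mathbb P(\|H\|\ge2+y)\le Ce^{-cny^{3/2}}$ for $y>0$. See [LR10] for $y\le2$; Gaussian concentration covers larger $y$.

(B2) $\mathbb P(\lambda_{\max}(H)\le2-y)\le Ce^{-cn^2y^3}$ for $0<y\le1$ [LR10].

(B3) The number of eigenvalues above $2-y$ is distributed as a sum of independent Bernoulli variables [HKPV06], with mean $O(1+ny^{3/2})$ [GT05].

(B4) A unitary similarity that sends a prescribed unit vector to the first coordinate vector reduces $H$ to tridiagonal form with independent entries. The diagonal entries are $N(0,1/n)$, and the $j$th off-diagonal entry is $\chi_{2(n-j)}/\sqrt{2n}$ [DE02].

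For any balanced Gaussian matrix, Gaussian concentration also gives

$$\mathbb P\big(\big|\|H(\theta)\|-\mathbb E\|H(0)\|\big|>y\big)\le2e^{-y^2/2\sigma^2}. \tag{2}$$

## 3 A single subspace for all angles

Identify a sequence $x=(x_\nu)_{\nu\in\mathbb Z}$ of vectors in $\mathbb C^n$ with the function $\sum_\nu x_\nu e^{i\nu\theta}$. Multiplication by $H(\theta)$ becomes the block Toeplitz operator

$$(\mathcal Tx)_\nu=\tfrac12(Ax_{\nu-1}+A^*x_{\nu+1}),\qquad\|\mathcal T\|=r(A).$$

For an integer $w\ge1$, let $E_w$ be the projector onto the blocks with $|\nu|\le w$, and put $\mathcal T_w:=E_w\mathcal TE_w$. Given a unit vector $b$, let $x^{(0)}$ have block $b$ at $\nu=0$ and zeros elsewhere. Define

$$\mathcal V_{k,w}:=\operatorname{span}\{(\mathcal T_w^{\,j}x^{(0)})_\nu:\ 0\le j\le k,\ |\nu|\le w\}\subseteq\mathbb C^n.$$

This subspace, together with the action of $A$ and $A^*$ on it, is obtained from at most $2(k+1)(2w+1)$ products. If $w\ge k$, no truncation occurs, and $\mathcal V_{k,w}$ contains $H(\theta)^jb$ for every $\theta$ and every $j\le k$.

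For a subspace $\mathcal V$ with orthonormal basis $V$, put

$$r_{\mathcal V}:=r(V^*AV)\le r(A),\qquad\rho_{\mathcal V}(\theta,\gamma):=\min_{x\in\mathcal V}\|b-(\gamma I-H(\theta))x\|.$$

Both quantities are determined by $b$, $V$, $AV$, and $A^*V$.

---

**Algorithm 1** A Certified Subspace Method

**Input:** products with $A$ and $A^*$, and a tolerance $\varepsilon$.

**Output:** an estimate of $r(A)$.

1. Draw $b$ uniformly from the unit sphere of $\mathbb C^n$, and set $\mathcal V\leftarrow\{0\}$.
2. For $N=1,2,4,\dots$:
   - (a) Add $\mathcal V_{k,w}$ to $\mathcal V$ for all powers of two $k,w$ with $kw=N$.
   - (b) If $\rho_{\mathcal V}(\theta,\gamma)<1/n$ for all $\theta$ and all $\gamma\ge(1+\varepsilon)r_{\mathcal V}$, return $r_{\mathcal V}$.

NOTE: Once $n$ products have been used, the algorithm reads $A$ with $n$ more and returns $r(A)$. Test (b) is a semialgebraic condition on known data and requires no products.

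---

The rounds up to $N$ use $O(N\log 2N)$ products. Enlarging $\mathcal V$ can only help the test to pass, and rescaling $A$ does not affect it. The test is a two-parameter relative of the probabilistic Lanczos bounds in [DHV00].

Fix an angle $\theta_\star$ and a unit vector $u_\star$, depending only on $A$, with $H(\theta_\star)u_\star=r(A)u_\star$.

**Theorem 3.1.** *For every $A$, with probability at least $1-1/n$, the output $\hat r$ of Algorithm 1 satisfies $\hat r\le r(A)\le(1+\varepsilon)\hat r$. In particular, the algorithm is $\varepsilon$-reliable.*

*Proof.* For every $x$, the residual $b-(r(A)I-H(\theta_\star))x$ has inner product $u_\star^*b$ with $u_\star$. So if $|u_\star^*b|\ge1/n$, the test fails whenever $r(A)\ge(1+\varepsilon)r_{\mathcal V}$. Finally, $\mathbb P(|u_\star^*b|<1/n)=1-(1-n^{-2})^{n-1}\le1/n$. $\square$

## 4 Cost analysis of Algorithm 1

The savings come from the following lemma, which holds in every dimension.

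**Lemma 4.1.** *Let $A$ be balanced Gaussian, and let $F$ be a vector-valued polynomial of degree at most $k$ in the entries of a Hermitian matrix. Write $F(H(\theta))=\sum_{|\nu|\le k}F_\nu e^{i\nu\theta}$. Then*

$$\mathbb E\|F_\nu\|^2\le e^{-\nu^2/2k}\,\mathbb E\|F(H(0))\|^2.$$

*Proof.* The matrices $H(\theta)$ and $H(\theta')$ are copies of one Gaussian vector with correlation $\cos(\theta-\theta')$. Expanding $F$ in Hermite polynomials, Mehler's formula gives

$$\mathbb E\,F(H(\theta))^*F(H(\theta'))=\sum_{j=0}^k\alpha_j\cos^j(\theta-\theta'),$$

where $\alpha_j\ge0$ and $\sum_j\alpha_j=\mathbb E\|F(H(0))\|^2$. The $\nu$th Fourier coefficient of $\cos^j$ is the probability that a simple random walk is at $\nu$ after $j$ steps. By Hoeffding's inequality, it is at most $e^{-\nu^2/2k}$. Taking Fourier coefficients in $\theta$ and $\theta'$ proves the claim. $\square$

In the rest of this section we assume that $\ell$ exceeds a suitable absolute constant. Otherwise $n$ is bounded, and so is the cost.

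**Lemma 4.2.** *Let $A$ be balanced Gaussian, $1\le k\le e^\ell$, and $w\ge\ell^4\sqrt k$. Suppose that $L>0$ satisfies $\mathbb E\|T_j(H(0)/L)\|^2\le C$ for all $j\le k$. Then with probability at least $1-1/n$, either $r(A)>L$, or*

$$\operatorname{dist}\big(p(H(\theta))b,\ \mathcal V_{k,w}\big)\le e^{-\ell^8/5}\max_{[-L,L]}|p| \tag{3}$$

*for all $\theta$ and all polynomials $p$ of degree at most $k$.*

*Proof.* Let $x^{(j)}:=T_j(\mathcal T/L)x^{(0)}$ and $\tilde x^{(j)}:=T_j(\mathcal T_w/L)x^{(0)}$. The blocks of $x^{(j)}$ are the Fourier coefficients of $T_j(H(\theta)/L)b$. By Lemma 4.1,

$$\mathbb E\|(I-E_w)x^{(j)}\|^2\le2Ck\,e^{-\ell^8/2}.$$

By Markov's inequality and a union bound, with probability at least $1-1/n$ we have $\|(I-E_w)x^{(j)}\|\le e^{-\ell^8/4+O(\ell)}$ for all $j\le k$.

The differences $y_j:=E_wx^{(j)}-\tilde x^{(j)}$ satisfy $y_0=y_1=0$ and

$$y_{j+1}=\tfrac2L\mathcal T_wy_j-y_{j-1}+\tfrac2LE_w\mathcal T(I-E_w)x^{(j)}.$$

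If $r(A)\le L$, then $\|U_i(\mathcal T_w/L)\|\le i+1$. Solving the recurrence gives $\|y_j\|\le2k^2\max_i\|(I-E_w)x^{(i)}\|$, and hence $\|x^{(j)}-\tilde x^{(j)}\|\le e^{-\ell^8/4+O(\ell)}$.

All blocks of $\tilde x^{(j)}$ lie in $\mathcal V_{k,w}$, and summing a Fourier series with $2k+1$ terms costs a factor $\sqrt{2k+1}$. The Chebyshev coefficients of $p$ on $[-L,L]$ have modulus at most $2\max_{[-L,L]}|p|$, so (3) follows. $\square$

Next we give deterministic conditions under which the test passes. The filter polynomial in the proof is of the kind used by Saad [Saa80].

**Lemma 4.3.** *Let $\eta\in[\varepsilon/4,1]$, $L\in[2,3]$, $d:=\lceil\ell^4\eta^{-1/2}\rceil$, and $r:=r(A)$. The test in Algorithm 1 passes if:*

(C1) *$1\le r\le L\le r+2\ell^5\eta$;*

(C2) *either $\eta=\varepsilon/4$, or no $H(\theta)$ has more than $\ell^2$ eigenvalues above $r-\eta$;*

(C3) *inequality (3) holds with $\mathcal V$ in place of $\mathcal V_{k,w}$, for all $\theta$ and all $p$ of degree at most $2d$;*

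(C4) *$|u_\star^*b|\ge1/n$.*

*Proof.* Fix $\theta$ and $\gamma\ge r$, and write $H=H(\theta)$. Let $\phi$ be the increasing affine map from $[-L,\min\{\gamma-\eta,r\}]$ onto $[-1,1]$. Its slope lies in $[\frac13,1]$. Let $\mathcal I$ be the set of eigenvalues of $H$ in $(\gamma-\eta,\gamma-\varepsilon/4]$, so that $|\mathcal I|\le\ell^2$ by (C2). Define

$$p(t):=\frac{T_d(\phi(t))}{T_d(\phi(\gamma))}\prod_{\lambda\in\mathcal I}\frac{t-\lambda}{\gamma-\lambda}.$$

Then $p(\gamma)=1$ and $\deg p\le2d$.

Let $J:=[-L,\max\{L,\gamma\}]$. If $\mathcal I\ne\emptyset$, then $\gamma\le4$, so the product is at most $(28/\varepsilon)^{\ell^2}\le e^{2\ell^3}$ in modulus on $J$. Since $\phi(\gamma)\ge1+\eta/3$, we have $T_d(\phi(\gamma))\ge\frac12e^{\ell^4/2}$. Since $\phi(L)\le1+3\ell^5\eta$, we have $|T_d(\phi(t))|\le e^{5\ell^{6.5}}$ on $[-L,L]$. Therefore

$$|p(\lambda)|\le e^{-4\ell}\ \text{ for all eigenvalues }\lambda\le\gamma-\tfrac\varepsilon4\text{ of }H,\qquad\max_J|p|\le e^{\ell^7}. \tag{4}$$

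First take $\theta=\theta_\star$ and $\gamma=r$. Let $y$ be the component of $p(H)b$ in the invariant subspace for the eigenvalues above $r-\varepsilon/4$. By (C4), $\|y\|\ge1/n$. By (4) and (C3), $\operatorname{dist}(y,\mathcal V)\le2e^{-4\ell}$. Comparing Rayleigh quotients gives

$$r_{\mathcal V}\ge r-\varepsilon/4-O(ne^{-4\ell})\ge r-\varepsilon/3,$$

and so $(1+\varepsilon)r_{\mathcal V}\ge r+\varepsilon/4$.

Now take any $\theta$ and any $\gamma\ge r+\varepsilon/4$, and let $\tilde p(t):=(1-p(t))/(\gamma-t)$. By (4),

$$\|b-(\gamma I-H)\tilde p(H)b\|=\|p(H)b\|\le e^{-4\ell}.$$

The Markov brothers' inequality gives $\max_J|\tilde p|\le\max_J|p'|\le8d^2e^{\ell^7}/|J|$, while $\|\gamma I-H\|\le|J|$. By (C3),

$$\rho_{\mathcal V}(\theta,\gamma)\le e^{-4\ell}+8d^2e^{\ell^7-\ell^8/5}<1/n.\qquad\square$$

**Theorem 4.4.** *The expected number of products used by Algorithm 1 is*

(i) *$\tilde O(\min\{\varepsilon^{-1},n\})$ for every fixed $A\ne0$;*

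(ii) *$\tilde O(\varepsilon^{-3/4})$ if $A$ is a nonzero balanced Gaussian matrix with $\sigma\le\varepsilon\,\mathbb E\|H(0)\|$;*

(iii) *$\tilde O(\min\{\varepsilon^{-3/4},\sqrt n\})$ if $A$ is standard Gaussian.*

*Proof.* The algorithm never uses more than $2n$ products, so events of probability $O(1/n)$ may be ignored. In particular, we may assume (C4). Given $\eta$, let $k$ be the power of two in $[2d,4d)$.

For (i), scale so that $r(A)=2$, and take $L=2$, $\eta=\varepsilon/4$, and $w=k$. Conditions (C1)–(C3) hold, so the algorithm stops by round $N=k^2=\tilde O(\varepsilon^{-1})$.

For (ii), scale so that $\mathbb E\|H(0)\|=2$ and take $\eta=\varepsilon/4$. For (iii), take $\eta=\max\{\varepsilon/4,n^{-2/3}\}$. If $\ell^5\eta>1$, then (i) already gives the bound $\tilde O(1)$. Otherwise put $L:=2+\ell^5\eta\le3$. By (2), or by (B1) and (B2),

$$\mathbb P(\|H(\theta)\|\ge2+y)\le Ce^{-c(y/\eta)^{3/2}}\quad(y>0),\qquad\mathbb P(\|H(0)\|<2-\ell\eta)=O(1/n). \tag{5}$$

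Apply the first bound with $y=\ell^4\eta$ on a grid of spacing about $\eta$. Together with (A2) and the second bound, this gives (C1) with probability $1-O(1/n)$.

Condition (C2) needs checking only in case (iii) with $\eta=n^{-2/3}$. By (A1), it suffices that at each point of a grid of spacing at most $\eta/3$, at most $\ell^2$ eigenvalues exceed $2-(\ell+2)\eta$. By (B3), their expected number is $O(\ell^{3/2})$. Chernoff's inequality then bounds the failure probability at each grid point by $e^{-\ell^2}$.

It remains to check (C3). Let $j\le k$. If $\|H(0)\|\le L$, then $\|T_j(H(0)/L)\|\le1$. If $\|H(0)\|=2+y>L$, then $y/\eta>\ell^5$, and

$$\|T_j(H(0)/L)\|^2\le e^{2k\sqrt y}\le e^{(c/2)(y/\eta)^{3/2}}.$$

By (5), the hypothesis of Lemma 4.2 holds. Taking $w$ to be the power of two in $[\ell^4\sqrt k,2\ell^4\sqrt k)$ gives (C3). Hence the algorithm stops by round $N=kw=\tilde O(\eta^{-3/4})$. $\square$

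## 5 A matching lower bound

Throughout this section $A$ is standard Gaussian. Fix a real number $k\ge4$ and an integer $q\ge1$ with

$$k^3\le n,\qquad q\le k^{3/2},$$

and put

$$\delta:=1/k,\qquad\beta:=1+\delta,\qquad\gamma:=\beta+1/\beta.$$

We will repeatedly use $k^2/n\le\delta$ and $k/n\le\delta^2$.

Adding a rank-one matrix of norm $\beta$ to $H(\theta)$ creates an eigenvalue near $\gamma\approx2+\delta^2$. We will show that, when $q$ is a small multiple of $k^{3/2}$, there is an angle at which an algorithm cannot exclude such a perturbation.

### 5.1 What the queries reveal

Consider any algorithm with $q$ queries $v_1,\dots,v_q$. We allow it to see both $Av_t$ and $A^*v_t$, and we may then assume that the queries are orthonormal. Let $\mathcal F_t$ be generated by the seed and the first $t$ responses, so that $v_{t+1}$ is $\mathcal F_t$-measurable. Let $\Pi_t$ be the projector onto $\operatorname{span}\{v_1,\dots,v_t\}$, and put $P_t:=I-\Pi_t$.

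The responses determine $A-P_tAP_t$. By unitary invariance and induction on $t$, conditionally on $\mathcal F_t$ the matrix $P_tAP_t$ is distributed as the compression of an independent copy of $A$.

Let $H_t(\theta):=H(\theta)-P_tH(\theta)P_t$ be the known part of $H(\theta)$. With $v=v_t$,

$$H_t-H_{t-1}=a\,vv^*+gv^*+vg^*,\qquad a:=v^*H(\theta)v,\quad g:=P_tH(\theta)v.$$

Given $\mathcal F_{t-1}$, the variable $a$ is $N(0,1/n)$, and $g$ is an independent circular complex Gaussian vector with covariance $P_t/n$. Moreover, $g(\theta)=\cos\theta\,g(0)+\sin\theta\,g(\frac\pi2)$, where $g(0)$ and $g(\frac\pi2)$ are independent. Thus, for $\mathcal F_{t-1}$-measurable $M=P_tMP_t$, the form $g(\theta)^*Mg(\theta')$ has

$$\text{conditional mean }\ \cos(\theta-\theta')\frac{\operatorname{tr}M}n\quad\text{and conditional variance }\ \frac{\|M\|_F^2}{n^2}. \tag{6}$$

The likelihood of a hidden perturbation at angle $\theta$ will be controlled by

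$$K_t:=\gamma I-H_t(\theta)-\beta P_t,\qquad S_t:=K_t^{-1}-\beta P_t.$$

Initially $K_0=I/\beta$ and $S_0=0$.

**Lemma 5.1.** *Suppose that $K:=K_{t-1}\succ0$ and $S:=S_{t-1}\succeq0$. Define*

$$s:=v^*K^{-1}v,\qquad x:=K^{-1}v/s,\qquad f:=P_tx,\qquad S^\circ:=S+\beta vv^*-sxx^*,$$

$$B^\circ:=P_tS^\circ P_t,\qquad M:=\beta P_t+B^\circ,\qquad\omega:=s\,(\beta-a-2\operatorname{Re}g^*f-g^*Mg).$$

*Then $S^\circ\succeq0$, $S^\circ v=0$, and $\det K_t=(1+\omega)\det K$. If $\omega>-1$, then $K_t\succ0$ and*

$$S_t=S^\circ+\psi s\,yy^*,\qquad y:=x+\beta g+S^\circ g,\qquad\psi:=\frac1{1+\omega}. \tag{7}$$

*Proof.* We have $(S+\beta vv^*)v=K^{-1}v=sx$ and $v^*x=1$. So $S^\circ$ is a Schur complement of the positive semidefinite matrix $S+\beta vv^*$, which gives the first two claims.

The matrix $\Sigma:=K^{-1}-sxx^*=\beta P_t+S^\circ$ is the inverse of the compression of $K$ to $v^\perp$. Write $z=\zeta x+z_0$ with $z_0\perp v$. Since $Kx=v/s$, we have $z^*Kz=|\zeta|^2/s+z_0^*Kz_0$. Using $K_t=K+(\beta-a)vv^*-gv^*-vg^*$ and completing the square,

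$$z^*K_tz=\frac{1+\omega}s|\zeta|^2+(z_0-\zeta\Sigma g)^*K(z_0-\zeta\Sigma g).$$

The substitution $z_0\mapsto z_0-\zeta\Sigma g$ is a shear, so it preserves determinants. This gives the formula for $\det K_t$. For $\omega>-1$ it also gives $K_t\succ0$ and $K_t^{-1}=\Sigma+\psi s(x+\Sigma g)(x+\Sigma g)^*$, which is (7). $\square$

We call $s$ the *load* that the query places on the angle $\theta$. Define

$$B_t:=P_tS_tP_t,\qquad X_t:=\operatorname{tr}B_t-\beta t,\qquad Z_t:=\operatorname{tr}(\Pi_tS_t\Pi_t).$$

Lemma 5.1 gives

$$B_{t-1}+\beta vv^*=B^\circ+s(v+f)(v+f)^*,\qquad B_t=B^\circ+\psi s\,\varphi\varphi^*,\qquad\varphi:=f+Mg. \tag{8}$$

An angle is *live at time $t$* if, at every step up to $t$,

$$|\omega|\le\tfrac12,\qquad\|B\|_F\le k,\qquad|X|\le k,\qquad Z\le k^2. \tag{9}$$

We carry out step $t$ for each angle that is live at time $t-1$. If $|\omega|>\frac12$, we define $S_t$ by (7) with $\psi:=1$. After the first step at which (9) fails, all quantities for that angle are frozen, and its later values of $s$ and $\omega$ are set to zero. With this convention,

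$$0<\psi\le2,\qquad|\psi-1|\le2|\omega|,\qquad|\psi-1+\omega|\le2\omega^2. \tag{10}$$

The matrices $S_t$ always remain positive semidefinite. At a live angle, $S_t$ still equals $K_t^{-1}-\beta P_t$.

### 5.2 One query cannot serve many angles

Subscripts $i,j$ now refer to angles $\theta_i,\theta_j$, and $\Delta$ denotes the change during step $t$.

**Lemma 5.2.** *Let $\theta_i$ and $\theta_j$, possibly equal, be live at time $t-1$, and let $\kappa:=\cos(\theta_i-\theta_j)$. Conditionally on $\mathcal F_{t-1}$:*

(a) *$|\mathbb E\omega_i|+\mathbb E\omega_i^2=O(\delta^2s_i)$;*

(b) *$|\mathbb E\Delta X_i|=O(\delta s_i)$ and $\mathbb E(\Delta X_i)^2=O(s_i)$;*

(c) *$\mathbb E\Delta Z_i=O(s_i)$;*

(d) *$\mathbb E\Delta\operatorname{tr}(B_iB_j)\le C(s_i+s_j)-(1-\kappa)s_is_j\,(1+\kappa+2\operatorname{Re}f_i^*f_j)$.*

*Proof.* We omit the subscript when only one angle is involved. By (8) and (9),

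$$s(1+\|f\|^2)=O(k),\qquad\|B^\circ\|_F=O(k),\qquad\operatorname{tr}B^\circ=\beta t+X_{t-1}-s(1+\|f\|^2)=O(k^2). \tag{11}$$

*Part (a).* By (6) and (11),

$$\mathbb E\omega=\frac{s\,\big(s(1+\|f\|^2)-X_{t-1}\big)}n=O(sk/n).$$

Since $\|M\|_F^2=O(n)$, the variance of $\omega$ is $O(s^2(1+\|f\|^2)/n)=O(sk/n)$. This proves (a). By (10), it follows that

$$|\mathbb E\psi-1|+\mathbb E(\psi-1)^2=O(\delta^2s). \tag{12}$$

*Two auxiliary estimates.* Write $\varphi_i^*\varphi_j=f_i^*f_j+\kappa+\Xi_{ij}$. By (11),

$$\|M_i\|=O(k),\qquad\operatorname{tr}(M_iM_j)=n(1+O(\delta)),\qquad\|M_iM_j\|_F^2=O(n+k^4)=O(nk).$$

So (6) gives $\mathbb E\Xi_{ij}=O(\delta)$ and $\mathbb E|\Xi_{ij}|^2=O\big(\delta^2+\delta\|f_i\|^2+\delta\|f_j\|^2\big)$. Using (11) once more,

$$\mathbb E\Xi_{ij}=O(\delta),\qquad s_is_j\,\mathbb E|\Xi_{ij}|^2=O(s_i+s_j). \tag{13}$$

For the second estimate, let $\Psi\in[0,4]$ be random, let $Y_0$ be a fixed vector, and let $Y_1$ be a random vector. Suppose that, for some $z>0$,

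$$|\mathbb E\Psi-1|+\mathbb E(\Psi-1)^2=O(\delta^2z),\qquad\|Y_0\|=O(k),\qquad\mathbb E\|Y_1\|^2=O(z).$$

Expanding the square and applying Cauchy–Schwarz to the cross term gives

$$\mathbb E\,\Psi\|Y_0+Y_1\|^2=\|Y_0\|^2+2\operatorname{Re}Y_0^*\mathbb EY_1+O(z). \tag{14}$$

By (12), the hypothesis on $\Psi$ holds for $\Psi=\psi_i$ with $z=s_i$. It also holds for $\Psi=\psi_i\psi_j$ with $z=s_i+s_j$.

*Part (b).* By (8),

$$\Delta X_i=(\psi_i-1)s_i(1+\|f_i\|^2)+\psi_is_i\Xi_{ii}.$$

Both bounds follow from (11)–(13) and Cauchy–Schwarz.

*Part (c).* We have

$$Z_{t-1}+s=\operatorname{tr}(\Pi_tS^\circ\Pi_t)+s\|\Pi_tx\|^2,\qquad Z_t=\operatorname{tr}(\Pi_tS^\circ\Pi_t)+\psi s\|\Pi_tx+\Pi_tS^\circ g\|^2.$$

Both terms on the right of the first identity are $O(k^2)$. Since $S^\circ\succeq0$,

$$\|\Pi_tS^\circ P_t\|_F^2\le\operatorname{tr}(\Pi_tS^\circ\Pi_t)\,\|B^\circ\|=O(k^3)=O(n).$$

Apply (14) with $Y_0=\sqrt s\,\Pi_tx$ and the centered vector $Y_1=\sqrt s\,\Pi_tS^\circ g$.

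*Part (d).* Adding $\beta vv^*$ to both $B_i$ and $B_j$ increases $\operatorname{tr}(B_iB_j)$ by $\beta(s_i+s_j)-\beta^2$. By (8), the rest of the change is $D_{ij}+D_{ji}+D$, where

$$D_{ij}:=\psi_is_i\,\varphi_i^*B_j^\circ\varphi_i-s_i\,f_i^*B_j^\circ f_i,\qquad D:=\psi_i\psi_js_is_j|\varphi_i^*\varphi_j|^2-s_is_j|1+f_i^*f_j|^2.$$

For $D_{ij}$, apply (14) with $Y_0=\sqrt{s_i}\,(B_j^\circ)^{1/2}f_i$ and $Y_1=\sqrt{s_i}\,(B_j^\circ)^{1/2}M_ig_i$. Here $Y_1$ is centered, and

$$\mathbb E\|Y_1\|^2=\frac{s_i\operatorname{tr}(M_iB_j^\circ M_i)}n=O(s_ik^3/n)=O(s_i).$$

Hence $\mathbb ED_{ij}=O(s_i)$.

For $D$, apply (14) with $Y_0=\sqrt{s_is_j}\,(f_i^*f_j+\kappa)$ and $Y_1=\sqrt{s_is_j}\,\Xi_{ij}$. By (11) and (13), $|Y_0|=O(k)$ and $|Y_0|\,|\mathbb EY_1|=O(s_i+s_j)$. So

$$\mathbb ED=s_is_j\big(|f_i^*f_j+\kappa|^2-|f_i^*f_j+1|^2\big)+O(s_i+s_j).$$

The difference in parentheses equals $-(1-\kappa)(1+\kappa+2\operatorname{Re}f_i^*f_j)$, which proves (d). $\square$

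At a live angle, a single query can place a load of order $k$. The next lemma shows that, at some angle, the expected load averages only $O(\sqrt k)$ per query.

**Lemma 5.3.** *There is an angle, depending on the algorithm but not on its seed or on $A$, whose expected total load $\mu:=\mathbb E\sum_{t\le q}s_t$ is $O(q\sqrt k)$.*

*Proof.* Take $m:=\lceil\sqrt k\rceil$ equally spaced angles, and let $\kappa_{ij}:=\cos(\theta_i-\theta_j)$. Define

$$\Phi_t:=\sum_{\substack{i\ne j\\ \text{both live at time }t}}\frac{\operatorname{tr}(B_iB_j)}{1-\kappa_{ij}}.$$

Every term is nonnegative, so removing an angle cannot increase $\Phi_t$. Also $\Phi_0=0$, and $\sum_{j\ne i}(1-\kappa_{ij})^{-1}=(m^2-1)/6=O(k)$.

Let $\Lambda_t:=\sum_is_i$ be the total load at step $t$, and sum over the angles that are live at time $t-1$. Then

$$\sum_{i\ne j}s_is_j(1+\kappa_{ij}+2\operatorname{Re}f_i^*f_j)=\Lambda_t^2+\Big|\sum_is_ie^{\mathrm i\theta_i}\Big|^2+2\Big\|\sum_is_if_i\Big\|^2-2\sum_is_i^2(1+\|f_i\|^2).$$

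By (11), the right side is at least $\Lambda_t^2-O(k\Lambda_t)$. Lemma 5.2(d) now gives

$$\mathbb E[\Phi_t\mid\mathcal F_{t-1}]-\Phi_{t-1}\le Ck\Lambda_t-\Lambda_t^2.$$

Summing over $t$ and using $\Phi_q\ge0$ and Cauchy–Schwarz,

$$\frac1q\Big(\mathbb E\sum_t\Lambda_t\Big)^2\le\mathbb E\sum_t\Lambda_t^2\le Ck\,\mathbb E\sum_t\Lambda_t.$$

Hence $\mathbb E\sum_t\Lambda_t\le Ckq$, and one of the $m$ angles has expected total load at most $Ckq/m$. $\square$

**Lemma 5.4.** *There is an absolute constant $c_0\in(0,1]$ with the following property. If $q\le c_0k^{3/2}$, then at the angle of Lemma 5.3, with probability at least $9/10$,*

$$K_q\succ0,\qquad\det K_q\le3\beta^{-n},\qquad S_q\succeq0,\qquad|\operatorname{tr}S_q-\beta q|\le2k^2. \tag{22}$$

*Proof.* We have $\mu=O(c_0k^2)$. Sum the bounds of Lemma 5.2 over $t$, taking $i=j$ in (d). Split $X_q$ and $\sum_t\omega_t$ into their predictable and martingale parts. This gives

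$$\mathbb E\sum_t\omega_t^2=O(\delta^2\mu),\qquad\mathbb E\|B_q\|_F^2+\mathbb EZ_q=O(\mu),$$

$$\mathbb E|X_q|=O(\delta\mu+\sqrt\mu),\qquad\mathbb E\Big|\sum_t\omega_t\Big|=O(\delta^2\mu+\delta\sqrt\mu).$$

A violation of (9) persists after freezing. So by Markov's inequality, with probability $1-O(\sqrt{c_0})$ the angle is live at time $q$ and $\sum_t\omega_t\le1$. On this event,

$$\det K_q=\beta^{-n}\prod_t(1+\omega_t)\le3\beta^{-n},\qquad\operatorname{tr}S_q-\beta q=X_q+Z_q.$$

Choosing $c_0$ small enough proves the lemma. $\square$

### 5.3 Hiding a perturbation

**Theorem 5.5.** *There are absolute constants $c_1,\varepsilon_0>0$ and $n_0$ such that, for $n\ge n_0$ and $0<\varepsilon\le\varepsilon_0$, the expected number of products used by any $\varepsilon$-reliable algorithm on a standard Gaussian matrix is at least*

$$\frac{c_1}{\log n}\min\Big\{\varepsilon^{-3/4},\frac{\sqrt n}{\log n}\Big\}.$$

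*Proof.* Take

$$k:=\min\Big\{\frac1{10\sqrt\varepsilon},\Big(\frac n{\log^2n}\Big)^{1/3}\Big\},\qquad q:=\lfloor c_0k^{3/2}\rfloor.$$

By the choice of $\varepsilon_0$ and $n_0$, we may assume that $k$ is large and $q\ge1$. Note that $\varepsilon\le\delta^2/100$ and $n\delta^3\ge\log^2n$.

Suppose that an algorithm violates the claimed bound with $c_1$ sufficiently small. The median of $O(\log n)$ independent runs fails with probability at most $n^{-3}$ on every input. On a standard Gaussian matrix, it uses at most $q/10$ products on average. Let $\mathcal E$ be the event that this new algorithm stops within $q$ products and outputs a number below $2+\delta^2/10$. After truncating or padding the algorithm to $q$ queries, $\mathcal E$ belongs to $\mathcal F_q$.

By (B1) and (A2) with $n$ grid points, $r(A)\le2+\delta^2/20$ with probability $1-o(1)$. Hence $\mathbb P(\mathcal E)\ge4/5$.

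*The perturbed input.* Let $\theta$ be the angle of Lemma 5.3 for this algorithm. Put $\xi:=C_0\sqrt{k/n}$, where $C_0$ is an absolute constant chosen below. For large $n$ we have $\xi\le\delta/2$. Let

$$\mathcal S:=\{u\in\mathbb C^n:\ |\|u\|^2-\beta|\le\xi\}.$$

Draw $u$ independently of $A$, with density $\mathcal Z^{-1}\exp(-n\gamma\|u\|^2+\frac n2\|u\|^4)$ on $\mathcal S$, where $\mathcal Z$ is the normalizing constant. Define

$$A':=A+e^{-i\theta}uu^*,$$

and write $\mathbb P'$ for probabilities when the input is $A'$.

*The algorithm must notice the perturbation.* Let $\varrho:=1+\delta/2$, so that $\|u\|^2\ge\varrho$. We have $r(A')\ge\lambda_{\max}(H(\theta)+uu^*)$. By (B4), this is at least the largest eigenvalue of the tridiagonal model with $\varrho$ added to its first diagonal entry.

Test that matrix on the unit vector $z$ with $z_j\propto\varrho^{-j}$. The $j$th off-diagonal entry has mean at least $1-(j+1)/n$. So the Rayleigh quotient has mean at least

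$$\varrho+1/\varrho-O(k/n)\ge2+\delta^2/5.$$

As a function of the underlying standard normal variables, it has Lipschitz constant $O\big((\sum_jz_j^4/n)^{1/2}\big)=O(\sqrt{\delta/n})$. Gaussian concentration gives $r(A')\ge2+\delta^2/6$, except with probability $e^{-cn\delta^3}\le n^{-3}$. A correct output for such a matrix exceeds $2+\delta^2/10$. Therefore

$$\mathbb P'(\mathcal E)\le2n^{-3}. \tag{23}$$

*The algorithm can miss the perturbation.* For fixed $u$, the density of $A'$ relative to $A$ is $\exp(nu^*H(\theta)u-\frac n2\|u\|^4)$. Conditionally on $\mathcal F_q$, the unknown term $u^*P_qH(\theta)P_qu$ is $N(0,\|P_qu\|^4/n)$. So on $\mathcal F_q$, the density of $\mathbb P'$ relative to $\mathbb P$ is

$$\mathcal L=\frac1{\mathcal Z}\int_{\mathcal S}\exp\Big(-nu^*(\gamma I-H_q)u+\frac n2\|P_qu\|^4\Big)\,du.$$

Since $\|P_qu\|^4\ge2\beta\|P_qu\|^2-\beta^2$,

$$\mathcal L\ge\frac{e^{-n\beta^2/2}}{\mathcal Z}\int_{\mathcal S}e^{-nu^*K_qu}\,du. \tag{24}$$

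Assume (22). Let $\tilde u$ be a circular complex Gaussian vector with covariance $K_q^{-1}/n=(\beta P_q+S_q)/n$. Then $\|\tilde u\|^2$ has mean $\beta+O(k^2/n)$ and variance

$$\frac{\|K_q^{-1}\|_F^2}{n^2}\le\frac{(\beta\sqrt n+\operatorname{tr}S_q)^2}{n^2}=O\Big(\frac1n+\frac{k^4}{n^2}\Big).$$

Thus $\mathbb E(\|\tilde u\|^2-\beta)^2=O(k/n)$. For $C_0$ large enough, $\tilde u\in\mathcal S$ with probability at least $\frac12$. The integral in (24) is then at least

$$\frac{(\pi/n)^n}{2\det K_q}\ge\frac16\Big(\frac{\pi\beta}n\Big)^n.$$

It remains to bound $\mathcal Z$. Let $R$ have the gamma distribution with shape $n$ and mean $\beta$. The identity $-\gamma R+\frac12R^2=-R/\beta+\frac12(R-\beta)^2-\frac12\beta^2$ gives

$$\mathcal Z=e^{-n\beta^2/2}\Big(\frac{\pi\beta}n\Big)^n\,\mathbb E\Big[e^{n(R-\beta)^2/2};\ |R-\beta|\le\xi\Big].$$

By Stirling's formula, the density of $R$ on this interval is at most

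$$C\sqrt n\,\exp\Big(-\frac{n(R-\beta)^2}{2\beta^2}+Cn\xi^3\Big).$$

Both $n\delta\xi^2$ and $n\xi^3$ are $O(1)$, so the expectation is $O(\xi\sqrt n)=O(\sqrt k)$.

Hence $\mathcal L\ge c/\sqrt k$ whenever (22) holds. By Lemma 5.4,

$$\mathbb P'(\mathcal E)=\mathbb E[\mathcal L;\mathcal E]\ge\Big(\frac45-\frac1{10}\Big)\frac c{\sqrt k}.$$

For large $n$, this contradicts (23). $\square$

*Remark 1.* The proof only needs the algorithm to be reliable on Gaussian matrices and their rank-one perturbations. Some requirement beyond success on a typical Gaussian matrix is necessary. When $\varepsilon$ is well above $n^{-2/3}$, the constant answer $2$ is usually correct and costs nothing.

## 6 Conclusion

Theorems 4.4 and 5.5 determine, up to logarithmic factors, the number of products needed to compute the numerical radius of a complex Gaussian matrix with a global guarantee. On these near-disks, the supporting lines need not be computed one at a time. A Krylov space of depth $k$ can be built for all of them with about $k^{3/2}$ products, and no reliable algorithm improves on the resulting exponents.

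Three questions remain open. Real Gaussian matrices are not balanced, so our proofs do not cover them. We have not settled the cost at high accuracy for algorithms that only need to succeed on most Gaussian matrices. Finally, we have neither optimized the logarithmic factors nor implemented Algorithm 1, and a practical version would need an efficient form of its stopping test.

## References

- [Car85] T. K. Carne. A transmutation formula for Markov chains. *Bull. Sci. Math.*, 109:399–405, 1985.
- [CDL+24] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *J. ACM*, 71, 2024.
- [CGLZ14] B. Collins, P. Gawron, A. E. Litvak, and K. Życzkowski. Numerical range for random matrices. *J. Math. Anal. Appl.*, 418:516–533, 2014.
- [CU24] C. Chen and J. Urschel. Estimating the numerical range with a Krylov subspace. arXiv:2411.19165, 2024.
- [DE02] I. Dumitriu and A. Edelman. Matrix models for beta ensembles. *J. Math. Phys.*, 43:5830–5847, 2002.
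- [DEM26] M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
- [DHV00] J. L. M. van Dorsselaer, M. E. Hochstenbach, and H. A. van der Vorst. Computing probabilistic bounds for extreme eigenvalues of symmetric matrices with the Lanczos method. *SIAM J. Matrix Anal. Appl.*, 22:837–852, 2000.
- [GT05] F. Götze and A. Tikhomirov. The rate of convergence for spectra of GUE and LUE matrix ensembles. *Cent. Eur. J. Math.*, 3:666–704, 2005.
- [HKPV06] J. B. Hough, M. Krishnapur, Y. Peres, and B. Virág. Determinantal processes and independence. *Probab. Surv.*, 3:206–229, 2006.
- [HW97] C. He and G. A. Watson. An algorithm for computing the numerical radius. *IMA J. Numer. Anal.*, 17:329–342, 1997.
- [Joh78] C. R. Johnson. Numerical determination of the field of values of a general complex matrix. *SIAM J. Numer. Anal.*, 15:595–602, 1978.
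- [KMMM18] F. Kangal, K. Meerbergen, E. Mengi, and W. Michiels. A subspace method for large-scale eigenvalue optimization. *SIAM J. Matrix Anal. Appl.*, 39:48–82, 2018.
- [KW92] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 13:1094–1122, 1992.
- [LR10] M. Ledoux and B. Rider. Small deviations for beta ensembles. *Electron. J. Probab.*, 15:1319–1343, 2010.
- [Mit20] T. Mitchell. Convergence rate analysis and improved iterations for numerical radius computation. arXiv:2002.00080, 2020.
- [MO05] E. Mengi and M. L. Overton. Algorithms for the computation of the pseudospectral radius and the numerical radius of a matrix. *IMA J. Numer. Anal.*, 25:648–669, 2005.
- [PPT+09] M. Paterson, Y. Peres, M. Thorup, P. Winkler, and U. Zwick. Maximum overhang. *Amer. Math. Monthly*, 116:763–787, 2009.
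- [Saa80] Y. Saad. On the rates of convergence of the Lanczos and the block-Lanczos methods. *SIAM J. Numer. Anal.*, 17:687–706, 1980.
- [SEAR18] M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In *Proc. STOC*, 2018. arXiv:1804.01221.
- [Uhl09] F. Uhlig. Geometric computation of the numerical radius of a matrix. *Numer. Algorithms*, 52:335–353, 2009.
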